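# Minimum time excitation across an energy gap with a single bounded field, in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a closed quantum system of arbitrary dimension, driven by one field with values in $[0,\Omega_0]$ through a coupling operator of norm at most one. We ask how much faster than a qubit it can transfer a fixed population $\sin^2(\theta/2)<1$ between energies separated by at least $\Delta$, when $\Omega_0\ll\Delta$. If the initial and target energies lie on opposite sides of one gap, the minimum time over all systems is $\pi\theta/\Omega_0-c/\Delta+O(\Omega_0/\Delta^2)$, with $c=2\sqrt{\pi^2-1}-2\arccos(1/\pi)$. Both terms are attained by a bang-bang sequence on a qubit of spacing at least $\Delta$. If the initial and target energies alternate in $k$ bands, the leading term is unchanged for $k=3$, can be beaten for $k=4$, and is $[2+\Theta(1/k)]\theta/\Omega_0$ for large $k$. The largest weak-field speed-up over a qubit is thus exactly $\pi/2$, and any speed-up at leading order requires initial coherence between bands.

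## I. Introduction

The time needed to excite a quantum system with a field of limited amplitude is a basic figure of merit for state preparation and for quantum batteries. For a qubit it can be found from Pontryagin's Maximum Principle [1]. Real devices have more levels and can be coupled to ancillas, so it is natural to ask whether the qubit solution is a limit for them too.

Boscain and Mason [2] solved the qubit problem with one bounded field of either sign. Related solutions appear in Refs. [3,4], and Ref. [5] adapts bang-bang sequences to multilevel circuits, where the extra levels are a source of leakage. Evangelakos, Paspalakis and Stefanatos [6] treated a qubit of spacing $\Delta$ with a transverse field in $[0,\Omega_0]$. They found that a uniform superposition is reached fastest by symmetric or complementary On-Off sequences, whose duration forms a staircase as $\Omega_0/\Delta$ decreases.

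In arbitrary dimension there are several lower bounds on control times, see Refs. [7–9] and the references therein. For leaving a subspace, the standard one is of Mandelstam-Tamm type [10,11]. In the notation below it reads $t_f\ge\theta/\Omega_0$, and it makes no use of the gap. The role of the gap is well understood for *static* perturbations. There, Davis and Kahan [12] treated separated spectra, Bhatia, Davis and McIntosh [13] and McEachin [14] showed that interlacing costs a factor $\pi/2$, and leakage bounds uniform in time are given in Ref. [15].

In the present work we keep the control constraint of Ref. [6] and optimize over the system as well as the field. For a single gap we prove a dimension-free lower bound, valid for every amplitude. For weak fields it is $\pi$ times the standard bound and its first two terms are sharp. In this regime no system with the same gap and coupling norm improves on the qubit of Ref. [6] by more than about $3.46/\Delta$, or $0.55$ of a precession period, although the total time diverges. We then show that this conclusion fails precisely when the initial and target energies alternate in four or more bands, and we bound the gain from both sides. The main new tool is a sharp inequality for analytic signals with a frequency gap. It shows that, at the two ends of the pulse-sequence, an arbitrary system contributes like a statistical mixture of qubits.

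Section II states the problem and the results, and Sec. III reduces the lower bounds to an inequality for analytic functions. Sections IV and V treat one gap and several gaps, respectively. Section VI gives the systems that outperform a qubit, and Sec. VII concludes.

## II. The optimal control problem

We set $\hbar=1$ and take
$$
H(t)=H_0+\tfrac12\Omega(t)V,\qquad 0\le\Omega(t)\le\Omega_0,\qquad V=V^\dagger,\quad\|V\|\le1, \tag{1}
$$
with $\Omega(t)$ measurable. The Hilbert space is arbitrary, and the self-adjoint operator $H_0$ may be unbounded. Its spectrum lies in at most $k$ closed intervals $I_1<I_2<\cdots$, called bands, and consecutive bands are at least $\Delta$ apart.

Let $P_j$ be the spectral projection of $I_j$. Let $P$ be the sum of the $P_j$ over all odd $j$, or over all even $j$, and put $Q=1-P$. The normalized state must satisfy
$$
P\Psi(0)=\Psi(0),\qquad \|Q\Psi(t_f)\|\ge\sin(\theta/2),\qquad 0<\theta\le\pi. \tag{2}
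$$

We denote by $T_k$ the infimum of $t_f$ over all such systems, initial states and controls. We denote by $T_q$ the minimum time for the qubit $H_0=\Delta\sigma_z/2$, $V=\sigma_x$. Clearly $T_q\ge T_2\ge T_3\ge\cdots$. The problem of Ref. [6] is that of $T_q$ with $\theta=\pi/2$. Put
$$
r=\frac{\Omega_0}{\Delta},\qquad \varphi_0=\arccos\frac1\pi,\qquad c=2(\pi\sin\varphi_0-\varphi_0)\approx3.463 .
$$
Every statement with an $O(\cdot)$ term refers to fixed $\theta<\pi$ and $r\to0$. The implied constant depends only on $\theta$, and also on $k$ where a subscript says so. We prove the following results.

**A single gap.** For every $r>0$ and $\theta\le\pi$,
$$
T_2\ge\frac{1}{1+8r^2}\left(\frac{\pi\theta}{\Omega_0}-\frac c\Delta\right). \tag{3}
$$
For transverse couplings, meaning $PVP=QVQ=0$, the number $8$ may be replaced by $2$. Moreover,
$$
T_2=\frac{\pi\theta}{\Omega_0}-\frac c\Delta+O\!\left(\frac r\Delta\right),\qquad 0\le T_q-T_2\le\frac c\Delta+O\!\left(\frac r\Delta\right). \tag{4}
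$$

**Three bands.** For every $r>0$ and $\theta\le\pi$,
$$
T_3\ge\frac{1}{1+(\pi+2)r}\left(\frac{\pi\theta}{\Omega_0}-\frac c\Delta\right), \tag{5}
$$
so that $T_3=\pi\theta/\Omega_0+O(1/\Delta)$. The same lower bound holds for any number of bands if the initial state lies in one band, or is a mixture of such states.

**Four or more bands.** We have
$$
T_4\le\sqrt{\frac23}\,\frac{\pi\theta}{\Omega_0}+O\!\left(\frac1\Delta\right), \tag{6}
$$
and for every $k\ge4$,
$$
\left(2+\frac{2}{\pi k}\right)\frac{\theta}{\Omega_0}-O_k\!\left(\frac1\Delta\right)\le T_k\le\left(2+\frac{2\pi}{k+1-\pi}\right)\frac{\theta}{\Omega_0}+O\!\left(\frac1\Delta\right). \tag{7}
$$
Finally,
$$
\inf_kT_k=\frac{2\theta}{\Omega_0}+O\!\left(\frac1\Delta\right),\qquad\text{hence}\qquad \frac{T_q}{\inf_kT_k}\to\frac\pi2 . \tag{8}
$$

## III. Analysis of the optimal control problem

The lower bounds amount to upper bounds on $\|Q\Psi(t_f)\|$, and in proving them we may assume that $H_0$ has finite spectrum. Indeed, choose functions $h_n$ that take finitely many values, map each band into itself, and converge pointwise to the identity. Replacing $H_0$ by $h_n(H_0)$ leaves the $P_j$ unchanged. The free propagators converge strongly, and so do the full ones, by dominated convergence in the Dyson series. The bounds therefore pass to the limit.

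Inner products are antilinear in the first argument, and $x_+=\max(x,0)$.

### A. Reduction to a time integral

We switch on the part of $V$ that connects $P$ and $Q$ gradually and measure the length of the resulting path, as is done for static perturbations in Ref. [16]. Define
$$
X=PVQ+QVP,\qquad D=V-X,\qquad V_\lambda=D+\lambda X,\qquad 0\le\lambda\le1 .
$$
With $Z=P-Q$ we have $X=(V-ZVZ)/2$ and $V_\lambda=\frac{1+\lambda}2V+\frac{1-\lambda}2ZVZ$. Both operators thus have norm at most one.

Fix a control that achieves Eq. (2), and let $U_\lambda(t)$ be the propagator of $H_0+\Omega(t)V_\lambda/2$. Suppose that every normalized trajectory $\psi(t)=U_\lambda(t)\psi(0)$ satisfies, for both signs,
$$
\int_0^{t_f}\big(\pm\langle\psi,X\psi\rangle\big)_+\,dt\le M(\lambda). \tag{9}
$$
We show that then
$$
\theta\le\Omega_0\int_0^1M(\lambda)\,d\lambda . \tag{10}
$$

Duhamel's formula gives
$$
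\partial_\lambda U_\lambda(t_f)=-\tfrac i2U_\lambda(t_f)K_\lambda,\qquad K_\lambda=\int_0^{t_f}\Omega(t)\,U_\lambda^\dagger(t)XU_\lambda(t)\,dt .
$$
The operator $K_\lambda$ is Hermitian, so Eq. (9) and $0\le\Omega\le\Omega_0$ imply $\|K_\lambda\|\le\Omega_0M(\lambda)$. The curve $\lambda\mapsto U_\lambda(t_f)\Psi(0)$ on the unit sphere therefore has length at most $\frac12\Omega_0\int_0^1M\,d\lambda$.

This curve starts in the range of $P$, because $D$ commutes with $P$, and it ends at $\Psi(t_f)$. The overlap of its end points is at most $\|P\Psi(t_f)\|\le\cos(\theta/2)$. Its length is thus at least $\theta/2$, which proves Eq. (10).

### B. The analytic signal

Let $A=\sum_{j>l}P_jXP_l$ be the part of $X$ that raises the energy, so that $X=A+A^\dagger$. Along a trajectory $\psi(t)$ define, for complex $z$,
$$
A(z)=e^{izH_0}Ae^{-izH_0},\qquad f_t(z)=2\langle\psi(t),A(z)\psi(t)\rangle,\qquad w(t)=f_t(0).
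$$
Then $\operatorname{Re}w=\langle\psi,X\psi\rangle$. For a qubit, $w$ is the transverse part of the Bloch vector.

Let $W$ be the set of numbers $2\langle\chi,A\chi\rangle$ with $\|\chi\|=1$, and suppose that $W$ lies in the disk $|w|\le R$. Since $ZAZ=-A$, we have $W=-W$. All the estimates below apply equally to $-A$, so we treat only the plus sign in Eq. (9).

The function $f_t$ is a finite linear combination of exponentials $e^{i\omega z}$ with $\omega\ge\Delta$, and $f_t(x)\in W$ for real $x$. We apply the maximum modulus principle to the bounded function $e^{-i\Delta z}f_t(z)$ in the upper half-plane, and likewise to the matrix elements of $A(z)$. This gives, for $y\ge0$,
$$
|f_t(iy)|\le Re^{-\Delta y},\qquad\|A(iy)\|\le\|A\|e^{-\Delta y}. \tag{11}
$$
The Schrödinger equation gives, for almost every $t$,
$$
\partial_tf_t(z)=\partial_zf_t(z)+i\Omega(t)\langle\psi,[V_\lambda,A(z)]\psi\rangle. \tag{12}
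$$
Let $b(t)$ be a bounded function such that
$$
|\langle\psi,[V_\lambda,A(iy)]\psi\rangle|\le b(t)e^{-\Delta y}\quad\text{for all }y\ge0. \tag{13}
$$
Since $\|A\pm A^\dagger\|\le R$, we have $\|A\|\le R$, and $b=2R$ is always allowed.

Now take a series $G(w)=\sum_{n\ge1}g_nw^n$ with $L=\sum_n|g_n|R^{n-1}<\infty$, and put
$$
F(t)=\operatorname{Im}\int_0^\infty G(f_t(iy))\,dy .
$$
We claim that
$$
\int_0^{t_f}\operatorname{Re}G(w)\,dt\le F(t_f)-F(0)+rL\int_0^{t_f}b\,dt. \tag{14}
$$

To see this, differentiate $\int_0^\infty f_t(iy)^n\,dy$ using Eq. (12). The first term is a total derivative in $y$ and contributes $iw^n$. By Eqs. (11) and (13), the second contributes at most
$$
\Omega_0b\int_0^\infty nR^{n-1}e^{-n\Delta y}dy=rbR^{n-1}
$$
in modulus. Integrating in $t$, multiplying by $g_n$, summing, and taking imaginary parts gives Eq. (14).

Equation (11) also gives $|F|\le RL/\Delta$. Consequently, if $(\operatorname{Re}w)_+\le\alpha+\operatorname{Re}G(w)$ on $W$ for a constant $\alpha$, then Eq. (9) holds with
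$$
M=(\alpha+2RLr)\,t_f+2RL/\Delta. \tag{15}
$$
Bounding a mean value through a harmonic majorant in this way is the idea of Littlewood's subordination principle [17].

## IV. Solution for a single gap

For two bands $A=P_2VP_1$. Hence $\|A\|\le1$ and $|w|\le2\|P_1\psi\|\|P_2\psi\|\le1$, so we take $R=1$. We choose
$$
G_0(w)=\frac w2+\frac2\pi\sum_{n\ge1}\frac{(-1)^{n+1}}{4n^2-1}w^{2n},\qquad L=\frac12+\frac1\pi. \tag{16}
$$
The Fourier series of the rectified cosine gives $1/\pi+\operatorname{Re}G_0(e^{i\varphi})=(\cos\varphi)_+$. To obtain the sharp second term in Eq. (3), we need finer estimates of both terms on the right of Eq. (14).

### A. Contribution of the end points

Let $f$ be any finite linear combination of exponentials $e^{i\omega z}$ with $\omega\ge\Delta$, such that $|f|\le1$ on the real axis. Let $G=\sum_{n\ge1}g_nw^n$ with $\sum|g_n|<\infty$. We show that
$$
\min_\varphi\Gamma(\varphi)\le\Delta\operatorname{Im}\int_0^\infty G(f(iy))\,dy\le\max_\varphi\Gamma(\varphi),\qquad\Gamma(\varphi)=\operatorname{Im}\sum_{n\ge1}\frac{g_n}ne^{in\varphi}. \tag{17}
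$$
The value $\Gamma(\varphi)$ is attained by the qubit signal $f=e^{i(\varphi+\Delta z)}$, so this is sharp for every $G$. The closest earlier results known to us are Bohr's inequality and Hörmander's extension of it [18], which bound the primitive of a real signal with a frequency gap in terms of its range alone.

By scaling we set $\Delta=1$. Replacing $f$ by $\rho f$ and letting $\rho\uparrow1$ at the end, we may assume $|f|\le\rho<1$. The numbers
$$
\mu_n=n\int_0^\infty f(iy)^n\,dy
$$
then satisfy $|\mu_n|\le\rho^n$. We prove that they are the moments of a probability distribution on the circle.

For bounded continuous functions on the line, define the bilinear form
$$
\mathcal B(p_1,p_2)=\int_0^1d\tau\int_{-\infty}^\infty\frac{1-\cos s}{\pi s^2}\,p_1(\tau s)\,p_2((\tau-1)s)\,ds .
$$
The weight is the Fejér kernel, which is nonnegative and has Fourier transform $(1-|\xi|)_+$. Write $e_\omega(x)=e^{i\omega x}$. Then $\mathcal B(e_\omega,e_{\omega'})$ is the mean of $(1-|\xi|)_+$ over the segment from $-\omega'$ to $\omega$. Hence $\mathcal B$ is symmetric, $\mathcal B(1,1)=1$, and for $\omega,\omega'\ge1$,
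$$
\mathcal B(e_\omega,1)=\frac1{2\omega},\qquad\mathcal B(e_\omega,e_{\omega'})=\frac1{\omega+\omega'},\qquad\mathcal B(e_\omega,e_{-\omega'})=0 .
$$
It follows that every finite combination $h$ of exponentials with frequencies at least one satisfies
$$
\mathcal B(1+\operatorname{Re}h,\,1+\operatorname{Re}h)=1+\operatorname{Re}\int_0^\infty\left[h(iy)+\tfrac12h(iy)^2\right]dy. \tag{18}
$$

Fix a real $\varphi$, put $g=e^{-i\varphi}f$, and take $h=2\sum_{n\ge1}g^n$. The partial sums converge uniformly in the closed upper half-plane, and on the imaginary axis they are bounded by a constant times $e^{-y}$. So Eq. (18) holds for this $h$ as well. We have
$$
1+\operatorname{Re}h=\frac{1-|g|^2}{|1-g|^2}\ge0,\qquad h+\tfrac12h^2=\frac{2g}{(1-g)^2}=2\sum_{n\ge1}ng^n .
$$
The left side of Eq. (18) is therefore nonnegative, and we obtain
$$
\nu(\varphi)=1+2\operatorname{Re}\sum_{n\ge1}\mu_ne^{-in\varphi}\ge0 .
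$$
Thus $\nu/2\pi$ is a probability density under which $e^{in\varphi}$ has mean $\mu_n$. The middle term of Eq. (17) equals $\operatorname{Im}\sum g_n\mu_n/n$, which is the mean of $\Gamma$ under this density. This proves Eq. (17).

For $G_0$ we have $\Gamma(\varphi)=\int_0^\varphi[(\cos s)_+-1/\pi]\,ds$. This function is odd and $2\pi$-periodic, and its maximum is $\Gamma(\varphi_0)=c/2\pi$. Therefore
$$
F(t_f)-F(0)\le\frac{c}{\pi\Delta}. \tag{19}
$$

### B. Contribution of the field

With $b=2$, the last term of Eq. (14) is as large as the term in Eq. (19), because $t_f$ is of order $1/\Omega_0$. We show that for two bands Eq. (13) holds with the smaller function
$$
b=\sqrt{1+\lambda^2}\,\sqrt{1-|w|^2}, \tag{20}
$$
and with $b=\lambda\sqrt{1-|w|^2}$ when $D=0$.

Write $\psi_j=P_j\psi$ and $\psi'=\bar w\psi_1+w\psi_2$. From $w=2\langle\psi_2,V\psi_1\rangle$ we get $\langle\psi',X\psi\rangle=|w|^2=\|\psi'\|^2$. Also $\|X\psi\|^2+\|D\psi\|^2=\|V\psi_1\|^2+\|V\psi_2\|^2\le1$. Together these give
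$$
\|X\psi-\psi'\|^2+\|D\psi\|^2\le1-|w|^2 .
$$
By the Cauchy-Schwarz inequality, the vector
$$
\xi=V_\lambda\psi-\lambda\psi'=D\psi+\lambda(X\psi-\psi')
$$
has norm at most $b$, in both cases.

The operator $B=A(iy)$ satisfies $B=P_2BP_1$, so $\langle\psi',B\psi\rangle=\bar w\langle\psi_2,B\psi_1\rangle=\langle\psi,B\psi'\rangle$. The contribution of $\psi'$ to the commutator therefore cancels, and
$$
\langle\psi,[V_\lambda,B]\psi\rangle=\langle\xi,B\psi\rangle-\langle\psi,B\xi\rangle .
$$
The modulus of the right side is at most
$$
\|B\|\big(\|P_2\xi\|\|\psi_1\|+\|\psi_2\|\|P_1\xi\|\big)\le e^{-\Delta y}\|\xi\|,
$$
which proves the claim.

The error thus vanishes on the circle $|w|=1$. Inside the disk it is compensated by the slack of the majorant, for which we next show that
$$
S(w):=\frac1\pi+\operatorname{Re}G_0(w)-(\operatorname{Re}w)_+\ge\kappa(1-|w|^2),\qquad\kappa=\frac{\pi-2}{4\pi}. \tag{21}
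$$
The function $S$ is continuous on the closed disk and vanishes on the circle, and $-\nabla^2S$ is the length measure on the vertical diameter. So $S$ is the Green potential
$$
S(w)=\frac1{2\pi}\int_{-1}^1\ln\left|\frac{1+i\eta w}{w-i\eta}\right|d\eta .
$$
The inequality $\ln u\ge(u^2-1)/(u^2+1)$, valid for $u\ge1$, bounds the integrand from below by
$$
\frac{(1-|w|^2)(1-\eta^2)}{(1+|w|^2)(1+\eta^2)-4\eta\operatorname{Im}w}.
$$
Pairing $\eta$ with $-\eta$ and using the convexity of $1/x$, we may drop the term containing $\operatorname{Im}w$. Equation (21) follows from $1+|w|^2\le2$ and $\int_{-1}^1\frac{1-\eta^2}{1+\eta^2}\,d\eta=\pi-2$.

### C. Synthesis of the two contributions

Put $u=\sqrt{1-|w|^2}$. Equations (14) and (19)–(21) give
$$
\int_0^{t_f}(\operatorname{Re}w)_+\,dt\le\frac{t_f}\pi+\frac c{\pi\Delta}+\int_0^{t_f}\left(rL\sqrt{1+\lambda^2}\,u-\kappa u^2\right)dt .
$$
The last integrand is at most $r^2(1+\lambda^2)L^2/4\kappa$, and
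$$
\frac{L^2}{4\kappa}=\frac{(\pi+2)^2}{4\pi(\pi-2)}<\frac6\pi .
$$
Hence Eq. (9) holds with
$$
M(\lambda)=\frac{t_f}\pi\left[1+6(1+\lambda^2)r^2\right]+\frac c{\pi\Delta}.
$$
Inserting this in Eq. (10) gives Eq. (3). When $D=0$, the factor $1+\lambda^2$ is replaced by $\lambda^2$, and $8$ becomes $2$.

### D. Pulse-sequences attaining the bound

We now prove Eq. (4), using sequences modeled on the symmetric type of Ref. [6]. Take a qubit with $H_0=\omega\sigma_z/2$, $\omega\ge\Delta$, and $V=\sigma_x$. Define
$$
\tan\beta=\Omega_0/\omega,\qquad\sigma(\gamma)=\sigma_z\cos\gamma+\sigma_x\sin\gamma .
$$
The sequence On-Off-$\cdots$-Off-On contains $n\ge1$ Off pulses. The Off pulses and the intermediate On pulses are rotations by $\pi$. The first and last On pulses are rotations by $\pi/2+\varphi$, where $0\le\varphi\le\pi/2$. The duration is
$$
t_f=\frac{n\pi+(n\pi+2\varphi)\cos\beta}{\omega}\le\frac{2\pi n+2\varphi}{\omega}. \tag{22}
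$$

Up to a phase, the propagator of the interior pulses is
$$
\sigma(0)[\sigma(\beta)\sigma(0)]^{n-1}=\sigma(\beta-n\beta)=\cos(n\beta)\,\sigma(\beta)-\sin(n\beta)\,\sigma(\beta+\pi/2).
$$
We multiply on both sides by $\exp[-i(\pi/2+\varphi)\sigma(\beta)/2]$. This leaves $\sigma(\beta+\pi/2)$ unchanged and turns $\sigma(\beta)$ into $-\sin\varphi\,\sigma(\beta)-i\cos\varphi$. The transition amplitude is therefore, up to a phase,
$$
J=\sin n\beta\cos\beta+\sin\varphi\cos n\beta\sin\beta. \tag{23}
$$
By the addition formula, $J$ differs from $\sin[(n+\sin\varphi)\beta]$ by at most $\beta^2/2+\beta^3/6\le r^2$.

Put $C=2/\cos(\theta/2)$ and impose
$$
(n+\sin\varphi)\beta=\theta/2+Cr^2. \tag{24}
$$
Then $J\ge\sin(\theta/2)$ for small $r$. Equation (22) and $1/\omega=\tan\beta/\Omega_0$ give
$$
t_f\le\frac{\pi\theta}{\Omega_0}-\frac{2(\pi\sin\varphi-\varphi)}{\omega}+O\!\left(\frac r\Delta\right). \tag{25}
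$$

We satisfy Eq. (24) in two ways. First, take $\varphi=\varphi_0$ and the least $n$ for which Eq. (24) gives $\beta\le\arctan r$. Then $\Delta\le\omega\le\Delta[1+O(r)]$, and Eqs. (25) and (3) yield the first relation in Eq. (4).

Second, keep $\omega=\Delta$ and let $n$ and $\sin\varphi$ be the integer and fractional parts of $(\theta/2+Cr^2)/\beta$. Since $\pi\sin\varphi\ge\varphi$, we get $T_q\le\pi\theta/\Omega_0+O(r/\Delta)$. This yields the second relation in Eq. (4).

In the second construction, $\varphi$ passes through $\varphi_0$ for every large $n$ as $r$ decreases. The qubit of spacing exactly $\Delta$ thus meets the bound for all single-gap systems, up to $O(r/\Delta)$, on every sufficiently high step of its staircase.

## V. Lower bounds for several gaps

### A. Three bands

Now $A=P_2VP_1+P_3VP_2$. With $\psi_j=P_j\psi$ and suitable phase factors $\zeta_1,\zeta_3$,
$$
|w|\le2|\langle\psi_2,V\psi_1\rangle|+2|\langle\psi_2,V\psi_3\rangle|=2\langle\psi_2,V(\zeta_1\psi_1+\zeta_3\psi_3)\rangle\le2\|\psi_2\|\sqrt{1-\|\psi_2\|^2}\le1 .
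$$
So we may again use $R=1$, the function $G_0$, and Eqs. (19) and (21). With $b=2$, Eq. (14) gives
$$
M=\frac{t_f}\pi\,[1+(\pi+2)r]+\frac c{\pi\Delta},
$$
and Eq. (5) follows from Eq. (10).

Suppose next that there are any number of bands and that the initial state lies in one of them. Merge all lower bands into one interval, and all higher bands into another. The population of $Q$ is at most the population that has left the initial band, so the bound in Eq. (5) applies. If a mixture of such states reaches the target population, then one of its components does, and the bound applies again.

### B. A fixed number of bands

Let $k\ge4$. We still have $|\operatorname{Re}w|\le1$ on $W$, and we now bound $\operatorname{Im}w$. This is the familiar logarithmic estimate for triangular truncation, cf. Ref. [19], which we derive in the form needed here.

Put $m=\lceil k/2\rceil$ and $\gamma_s=(2s-1)\pi/2m$. For odd $d$ with $|d|\le2m-1$,
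$$
\frac1m\sum_{s=1}^m\frac{\sin d\gamma_s}{\sin\gamma_s}=\operatorname{sgn}d .
$$
Indeed, for $d=2l+1>0$ the summand equals $\sum_{|j|\le l}e^{2ij\gamma_s}$, and only $j=0$ survives the average.

Let $N=\sum_jjP_j$ and $X_\gamma=e^{i\gamma N}Xe^{-i\gamma N}$. Since $P_jXP_l=0$ unless $j-l$ is odd,
$$
A-A^\dagger=\frac1m\sum_{s=1}^m\frac{X_{\gamma_s}-X_{-\gamma_s}}{2i\sin\gamma_s}.
$$
Thus $|\operatorname{Im}w|\le Y:=m^{-1}\sum_s\csc\gamma_s$ on $W$. We separate the first and last terms and use the convexity of $\csc$ for the others:
$$
Y\le\frac2{m\sin(\pi/2m)}+\frac1\pi\int_{\pi/m}^{\pi-\pi/m}\csc\gamma\,d\gamma\le\sqrt2+\frac2\pi\ln\frac{2m}\pi .
$$
Hence $e^{\pi Y/2}\le6m\le3(k+1)$, and $\cosh(\pi Y/2)\le2k$.

We build the majorant from a cosine, as in Zygmund's proof of the exponential integrability of conjugate functions [20]. Let $\epsilon=1/(\pi k)$. For $w=x+iy\in W$ we have $0\le\cos(\pi x/2)\le\frac\pi2(1-|x|)$, and so
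$$
\epsilon\operatorname{Re}\cos\frac{\pi w}2=\epsilon\cos\frac{\pi x}2\cosh\frac{\pi y}2\le1-|x| .
$$
It follows that on $W$,
$$
(\operatorname{Re}w)_+\le\frac{1-\epsilon}2+\operatorname{Re}G(w),\qquad G(w)=\frac w2+\frac\epsilon2\left(1-\cos\frac{\pi w}2\right).
$$
This $G$ is entire, so Eq. (15) applies with $R=1+Y$ and with $L$ depending only on $k$. Equation (10) then gives
$$
t_f\ge\frac{2}{1-\epsilon}\,\frac\theta{\Omega_0}-O_k\!\left(\frac1\Delta\right),
$$
which implies the lower bound in Eq. (7).

### C. An unrestricted number of bands

A bound uniform in $k$ follows from the following static result [13,21]. If $H_1,H_2$ are bounded self-adjoint operators whose spectra are at least $\Delta$ apart, then for every bounded $E$ the equation $H_1\Sigma-\Sigma H_2=E$ has a solution with $\|\Sigma\|\le\pi\|E\|/(2\Delta)$.

We apply it to the block $QVP$ and add the adjoint. This gives a Hermitian $\Sigma$ with $i[H_0,\Sigma]=X$ and $\|\Sigma\|\le\pi/(2\Delta)$. Along a trajectory,
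$$
\frac d{dt}\langle\psi,\Sigma\psi\rangle=\langle\psi,X\psi\rangle+\frac{i\Omega}2\langle\psi,[V_\lambda,\Sigma]\psi\rangle,
$$
so $|\int_0^{t_f}\langle\psi,X\psi\rangle\,dt|\le\pi/\Delta+\pi rt_f/2$. Using $x_+\le(1+x)/2$ for $|x|\le1$ in Eq. (9), we obtain from Eq. (10)
$$
T_k\ge\frac{1}{1+\pi r/2}\left(\frac{2\theta}{\Omega_0}-\frac\pi\Delta\right)\quad\text{for all }k\text{ and }r. \tag{26}
$$

## VI. Examples

We first illustrate the single-gap bound for the uniform superposition, $\theta=\pi/2$, at $r=\tan(\pi/40)\approx0.079$. By Eqs. (22) and (23) with $n=9$ and $\varphi=\pi/2$, the symmetric sequence of Ref. [6] reaches the equator at $t_f\Delta\approx59.6$. Equation (3) gives $t_f\Delta>56.4$ for every single-gap system, and $t_f\Delta>58.5$ for every transverse coupling. The standard bound gives only about $20$.

We next construct the systems that prove the upper bounds in Eqs. (6)–(8). Take the ladder
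$$
H_0=\Delta\sum_{j=1}^kj\,|j\rangle\langle j|,
$$
with each level as a band, and let $V$ connect only levels of opposite parity. The splitting of a ladder into even and odd levels is also what makes the static constant $\pi/2$ sharp [14,16]. The field is On when $\cos\Delta t>0$ and Off otherwise.

We analyze this system by first-order averaging, see e.g. Ref. [22]. The free propagator over one period $2\pi/\Delta$ is the identity. In the interaction picture, the integral of $\Omega V/2$ over a period is $\pi r\bar V$, where
$$
\bar V_{jl}=V_{jl}\,\frac{\sin[\pi(j-l)/2]}{\pi(j-l)}\quad(j\ne l),\qquad\bar V_{jj}=0. \tag{27}
$$
The integral of the norm of $\Omega V/2$ over a period is at most $\pi r/2$. Hence both the one-period propagator and $e^{-i\pi r\bar V}$ lie within $\frac12(\pi r/2)^2$ of $1-i\pi r\bar V$. After $n$ periods the propagator lies within $n\pi^2r^2/4$ of $e^{-i\pi rn\bar V}$.

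Let $v=\|\bar V\|=\|Q\bar VP\|$. In the examples below $0.18<v\le1/2$. We choose $\Psi(0)$ to be a right singular vector of $Q\bar VP$ with singular value $v$. Then
$$
\|Q\Psi(2\pi n/\Delta)\|\ge\sin(\pi rnv)-n\pi^2r^2/4 .
$$
The error term is at most $7r$ as long as $\pi rnv\le\pi/2$. Since $\theta<\pi$, the target is reached for some $n=\theta/(2\pi rv)+O(1)$. Therefore, uniformly in $k$,
$$
T_k\le\frac{\theta}{v\Omega_0}+O\!\left(\frac1\Delta\right). \tag{28}
$$

For $k=4$ we take
$$
V=\sqrt{\tfrac58}\,\big(|2\rangle\langle1|+|4\rangle\langle3|\big)+\sqrt{\tfrac38}\,\big(|2\rangle\langle3|-|4\rangle\langle1|\big)+\text{H.c.}
$$
This describes a qubit of spacing $\Delta$ and an ancilla qubit of spacing $2\Delta$, with $V=\sqrt{5/8}\,\sigma_x\otimes1+\sqrt{3/8}\,\sigma_y\otimes\sigma_y$. The projection $Q$ selects the excited state of the first qubit. We have $V^2=1$, so $\|V\|=1$. With rows $2,4$ and columns $1,3$, Eq. (27) gives
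$$
\pi\,Q\bar VP=\begin{pmatrix}\sqrt{5/8}&\sqrt{3/8}\\ \frac13\sqrt{3/8}&\sqrt{5/8}\end{pmatrix}.
$$
The squared entries sum to $5/3$ and the determinant is $1/2$, so the squared singular values are $3/2$ and $1/6$. Thus $v=\sqrt{3/2}/\pi$, and Eq. (28) gives Eq. (6). One suitably prepared and coupled ancilla qubit shortens the weak-field time by about $18\%$. The matrix $1/(j-l)$ and the value $\sqrt{3/2}$ also occur in the static problem [13,14].

For general $k\ge4$, identify $|j\rangle$ with the function $e^{ijx}$ on $[-\pi,\pi]$. Let $V$ be multiplication by $\operatorname{sgn}\cos x$, compressed to the span of these $k$ functions. Then $\|V\|\le1$, and the matrix elements vanish for even $j-l$. For odd $j-l$,
$$
V_{jl}=\frac{2\sin[\pi(j-l)/2]}{\pi(j-l)},\qquad\bar V_{jl}=\frac{2}{\pi^2(j-l)^2}.
$$
These last numbers are the Fourier coefficients of $1/2-|x|/\pi$, so $\bar V$ is the compression of that function.

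We test $\bar V$ on the state with amplitudes proportional to $\sin[\pi j/(k+1)]$, of the kind used for optimal quantum clocks [23]. In this state $\langle\cos x\rangle=\cos[\pi/(k+1)]$. Since $|x|/\pi\le|\sin(x/2)|$,
$$
v\ge\frac12-\sqrt{\langle\sin^2(x/2)\rangle}=\frac12-\sin\frac{\pi}{2(k+1)}\ge\frac{k+1-\pi}{2(k+1)}.
$$
Equation (28) now gives the upper bound in Eq. (7). Its remainder is uniform in $k$, so letting $k\to\infty$ and using Eqs. (26) and (4) proves Eq. (8).

## VII. Conclusion and future work

We have determined how far the weak-field minimum time of Ref. [6] can be reduced by enlarging the system, at fixed gap and coupling norm. Across a single gap, a qubit is optimal among all systems in the first two terms of the expansion. With alternating bands and a coherent initial state, a gain at leading order appears exactly from four bands on, and it approaches the factor $\pi/2$ at the rate $1/k$.

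The lower bounds extend to fields of either sign. Nonnegativity of $\Omega$ entered their proofs only through the estimate of $\|K_\lambda\|$, which doubles if we assume only $|\Omega|\le\Omega_0$. Equation (3) then holds with its right side halved. Its leading term $\pi\theta/(2\Omega_0)$ is the known weak-field time of the bang-bang driven qubit [2,4].

Several questions remain open. Our bounds are not sharp when $\Omega_0$ is comparable to $\Delta$, and we have not determined the term of order $r/\Delta$ in Eq. (4). We have also not found the exact leading coefficient of $T_k$ for finite $k\ge4$, or treated sharpness at full inversion, $\theta=\pi$.
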